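# Stochastic Gradient Descent Makes Two-Layer Untrained Graph Decoders Minimax Denoisers of Cluster-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrained graph neural network removes noise by being fitted to a single observation. The known guarantees concern full-batch gradient descent, in a regime where the network acts as a linear estimator. This paper shows that stochastic gradient descent denoises through a different, nonlinear mechanism: the death of ReLU units carries out a sign test. We study two-layer decoders with fixed output weights, vanishing Gaussian initialization, random half-batches, and a constant step size in a specified interval. Suppose that the decoder copies values from $K$ clusters to their nodes, and that the width and the cluster sizes grow faster than $\log K$. Under independent, symmetric, continuous noise, a stopping rule that only counts live clusters controls the false discovery rate. If the signal is constant on each cluster and nonzero on $s$ of them, with $\log(K/s)\gg\log\log K$, the rule attains the sharp Gaussian minimax risk $(2+o(1))\sigma^2s\log(K/s)$ on signals of norm at most $\sigma K$. It uses neither $s$ nor $\sigma$, and needs only noise variances bounded by $\sigma^2$. Linear estimators, and the same network under small-step full-batch descent, have worst-case risk at least of order $\sigma^2K$. Under Gaussian noise, we extend the mechanism to ideal low-pass generators on block models, and to nearly orthogonal decoders that preserve the discontinuities of bounded signals on any connected graph.

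**Index Terms:** Graph Decoder, Graph Signal Denoising, Stochastic Gradient Descent, Minimax Estimation, False Discovery Rate

## I. Introduction

Measurements collected over a network are noisy, and the event of interest is often confined to a small, unknown region. A fault affects a few districts of a power grid, and an outbreak affects a few communities. A linear filter must pass the noise from every region where the signal might be. Doing better requires a denoiser that locates the signal from the data.

Rey, Segarra, Heckel and Marques [1] proposed two untrained networks for graph signals, the graph convolutional generator (GCG) and the graph decoder (GDec). They motivate both by the limitations of linear methods. Their guarantees, however, concern very wide networks fitted by full-batch gradient descent, and the resulting bound is that of a linear estimator. Whether these architectures can outperform linear methods is left open, as is the choice of stopping time.

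The algorithm in [1] is actually stated with stochastic gradient descent (SGD). We show that this changes the estimator fundamentally. From a small initialization, one step leaves each cluster with active units of a single sign. These units die, permanently, as soon as a batch indicates the opposite sign. Pure noise keeps its sign on $t$ random half-samples with probability at most $2/(t+1)$, whatever its scale or tails. SGD therefore tests every cluster, and the iteration count sets the significance level.

**Contributions and outline.** All our guarantees use two layers, fixed output weights, vanishing initialization, and the SGD scheme of Sec. III.

1. For the GDec with copy upsampling and independent, symmetric, continuous noise, we prove a distribution-free bound on the lifetime of noise-only clusters. It yields false discovery rate control and adaptive minimax denoising of cluster-sparse signals, with the sharp constant (Sec. IV).
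2. On such signals, linear estimators and full-batch descent (with a small step, or with the step used by SGD) can be worse by a factor of order $K/\log K$ (Sec. IV-C).
3. Under Gaussian noise, the GCG with an ideal low-pass filter behaves in the same way on large block models with fixed $K$ (Sec. V).
4. Under Gaussian noise, we prove an oracle inequality for bounded signals and nearly orthogonal upsampling. It gives polylogarithmic error per cut edge on every connected graph (Sec. VI).

Sec. II fixes notation, and the proofs are in the appendices.

### A. Related works

The theory of untrained networks [2] largely rests on linearization in the wide limit [1], [3]–[5]. Stopping by the discrepancy principle is analyzed for such networks in [5] and for SGD in [6], and it requires the noise level. Gains over linear methods are known for explicitly regularized ReLU networks [7]. Minimax sparse rates are known for gradient descent on quadratic parametrizations [8].

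That gradient noise can kill units is also known. The closest result is by Cornacchia et al. [9]. With standard-basis inputs, fixed $\pm1$ output weights and the hinge loss, they show that large steps kill all units when random labels are redrawn at every iteration. In denoising the noise is drawn once, so it can be overfitted, and the signal must survive. Neuron death is used for pruning in [10], and [11] derives a collapse condition in a diffusion model. Injected label noise solves a Lasso for quadratic parametrizations [12], and [13]–[15] establish other sparsifying effects of SGD. We are not aware of earlier work deriving error control or a sharp minimax constant from minibatch noise.

Our key tool is Hartigan's typical value theorem [16]. The mechanism resembles Bolasso and stability selection [17], [18]. Lifetimes act as sequential Monte Carlo $p$-values [19], and our stopping rule is the Benjamini–Hochberg procedure [20] applied to them, as in [21]. The link between false discovery control and minimaxity is due to Abramovich et al. [22], for explicit thresholding under known Gaussian noise. Sec. VI uses the oracle benchmark of [23], tree wavelets [24], and the depth-first ordering of [25].

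## II. Architectures for graph signals

A signal on a graph with $N$ nodes is a vector in $\mathbb R^N$. Let the width $F$ be even, and let $b\in\mathbb R^F$ have half of its entries equal to $1/\sqrt F$ and half equal to $-1/\sqrt F$. We consider the decoder

$$f_\Theta=U\,\mathrm{ReLU}(\Theta)\,b,\qquad \Theta\in\mathbb R^{K\times F}.\tag{1}$$

The upsampling matrix $U\in\mathbb R^{N\times K}$ has unit-norm columns $u_k$. We write

$$\mu=\max_i\sum_k|U_{ik}|,\qquad \delta=\max_k\sum_{l\ne k}|u_k^\top u_l|,$$

and assume $\delta\le1/4$ throughout.

**Copy upsampling.** Given any partition of the nodes into clusters $\mathcal C_1,\dots,\mathcal C_K$, the smallest of size $m$, let $u_k=\mathbf 1_{\mathcal C_k}/\sqrt{|\mathcal C_k|}$. Then $\delta=0$, $\mu=m^{-1/2}$, and $f_\Theta=\mathrm{ReLU}(U\Theta)b$. This is the two-layer GDec analyzed in [1], with normalized columns and $\gamma=1$ in its operator $(\gamma I+(1-\gamma)A)P$. Here $A$ is the normalized adjacency matrix and $P$ is the membership matrix.

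**Convolutional generator.** The two-layer GCG of [1] is $\mathrm{ReLU}(H\Theta)b$, where $H$ is a graph filter and $\Theta\in\mathbb R^{N\times F}$.

## III. SGD for graph-signal denoising

We observe $x=x_0+n$ and wish to estimate $x_0$.

**Assumption 1.** *The entries of $n$ are independent, symmetric about zero, and have no atoms.*

They need not be identically distributed. "Gaussian noise" will mean $n\sim\mathcal N(0,\sigma^2I)$.

> **Algorithm 1.** Parameters: $\alpha>0$, $\varepsilon\in(0,1/2]$, horizon $T$.
>
> 1. Set $\Theta_0=\alpha G$, where $G$ has iid $\mathcal N(0,1)$ entries, and set $\eta=4+2\varepsilon$.
> 2. For $t=1,\dots,T$, put each node in the batch $\mathcal B_t$ independently with probability $1/2$, and let $W_t=2\,\mathrm{diag}(\mathbf 1_{\mathcal B_t})$. Take one gradient step of size $\eta$ on $\frac12(x-f_\Theta)^\top W_t(x-f_\Theta)$, with $\mathrm{ReLU}'(0)=0$.

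This is the method of [1] with the batches, step size and initial variance specified. Each row of $\Theta$ has two effective step sizes, one for each sign:

$$\rho_k^\pm=\frac\eta F\,\#\{j:\pm b_j>0,\ G_{kj}>0\}.$$

Let $\Omega$ be the event that, for all $k$ and all $t\le T$,

$$|\rho_k^\pm-1-\varepsilon/2|\le\varepsilon/8,\qquad \|U^\top(W_t-I)U\|_2\le\varepsilon/8 .$$

This event does not involve the data, so it can be checked in advance. App. A shows that

$$\mathbb P(\Omega^c)\le4Ke^{-\varepsilon^2F/400}+2KTe^{-\varepsilon^2/(160\mu^2)}.\tag{2}$$

Thus, for fixed $\varepsilon$, logarithmic width and logarithmic cluster sizes suffice. We write $\mathbb E[X;\Omega]=\mathbb E[X\mathbf 1_\Omega]$.

The limit $\alpha\to0$ is described by a recursion. Set $w_0=0$ and

$$g_t=U^\top W_t(x-Uw_{t-1}),\qquad v_{t,k}=w_{t-1,k}+\rho_kg_{t,k},\tag{3}$$

where $\varsigma_k$ is the sign of $g_{1,k}$ (positive if it vanishes) and $\rho_k=\rho_k^{\varsigma_k}$. Coordinate $k$ is *alive* at time $t$ if $\varsigma_kv_{r,k}>0$ for all $1\le r\le t$. Set $w_{t,k}=v_{t,k}$ if $k$ is alive, and $w_{t,k}=0$ otherwise. Our estimate is $\hat x_t=Uw_t$.

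**Lemma 1.** *Let Ass. 1 hold, and fix $G$ and batches in $\Omega$.*

*(a) Almost surely, for $1\le t\le T$, the vector $\mathrm{ReLU}(\Theta_t)b$ converges to $w_t$ as $\alpha\to0$, and has the same support for all small $\alpha$.*

*(b) For copy upsampling and Gaussian noise, let $a=\alpha\sqrt F\max|G_{kj}|$. For every $x_0$, with probability at least $1-13KTa/\sigma$, the supports agree and the entries differ by at most $2a$ for all $1\le t\le T$.*

In case (b), a polynomially small initialization is therefore enough.

## IV. Graph decoder with copy upsampling

Throughout this section $U$ is the copy operator. Define

$$\sigma_k^2=\frac1{|\mathcal C_k|}\sum_{i\in\mathcal C_k}\mathbb En_i^2,\qquad \kappa=\frac{1+\varepsilon}{(1-\varepsilon)^2}\le6,\qquad\lambda_t=1+\sqrt{2\log(2et)}.$$

### A. Guaranteed denoising at a fixed iteration

**Theorem 1.** *Let Ass. 1 hold and $1\le t\le T$.*

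*(a) If $x_0$ vanishes on $\mathcal C_k$, then $\mathbb P(\Omega,\ w_{t,k}\ne0)\le2/(t+1)$.*

*(b) If $x_0=Uc$, where $c$ has support $S$, and the variances are finite, then*

$$\mathbb E[\|\hat x_t-x_0\|_2^2;\Omega]^{1/2}\le\varepsilon^t\|c\|_2+\kappa\Big(\lambda_t^2\sum_{k\in S}\sigma_k^2+\frac{16\log(e(t+1))}{t+1}\sum_{k\notin S}\sigma_k^2\Big)^{1/2}.\tag{4}$$

The three terms have distinct roles. The first is the optimization error. The second is the cost of losing weak signal, as for a threshold at $\sigma_k\sqrt{2\log t}$ that calibrates itself in each cluster. The third is the noise fitted outside the support. It *decreases* with $t$, whereas the noise term in [1, Th. 1] increases. The network fits this noise in one step and then erases it.

The key step is the following form of Hartigan's theorem [16].

**Lemma 2.** *Under Ass. 1, for every fixed $u\in\mathbb R^N$,*

$$\mathbb P\big(u^\top W_rn>0\text{ for all }r\le t\ \big|\ |n_1|,\dots,|n_N|\big)\le\frac1{t+1}.$$

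### B. Stopping without knowledge of the signal or the noise

Let $R_t$ be the number of live clusters. For $q\in(0,1/22]$, set $T=\lceil2K/q\rceil$ and stop at

$$\tau=\min\{t\ge1:(t+1)\max(R_t,1)\ge2K/q\}\le T.\tag{5}$$

**Theorem 2.** *Let Ass. 1 hold.*

*(a) For any $x_0$, let $R^0_\tau$ count the clusters that are alive at $\tau$ and on which $x_0$ vanishes. Then $\mathbb E[R_\tau^0/\max(R_\tau,1);\Omega]\le q$.*

*(b) Let $x_0=Uc$, where $c$ has at most $s\ge1$ nonzero entries, and let all $\sigma_k\le\sigma$. With $t_*=\lceil2K/(q^2s)\rceil$,*

$$\mathbb E[\|\hat x_\tau-x_0\|_2^2;\Omega]^{1/2}\le\varepsilon^{2/q-1}\|c\|_2+\kappa\sigma\sqrt s\,\big(\lambda_{t_*}^2+2+26q\lambda_T^2\big)^{1/2}.\tag{6}$$

**Corollary 1.** *Let $K\to\infty$, $q=1/\log K$, $\varepsilon\to0$, and $\varepsilon^2\min(F,m)/\log K\to\infty$. Suppose $\log(K/s)/\log\log K\to\infty$. Then $\mathbb P(\Omega)\to1$ and*

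$$\mathbb E[\|\hat x_\tau-x_0\|_2^2\mid\Omega]\le(2+o(1))\,\sigma^2s\log(K/s),$$

*uniformly over $s$-sparse $c$ with $\|c\|_2\le\sigma K$ and over all noise laws in Th. 2(b).*

Indeed, $\kappa\to1$, $K\varepsilon^{2/q-1}\to0$, $q\lambda_T^2=O(1)$, and $\lambda_{t_*}^2=(2+o(1))\log(K/s)$.

The constant cannot be improved. Under Gaussian noise, $U^\top x\sim\mathcal N(c,\sigma^2I)$ is sufficient, and the minimax risk over $s$-sparse vectors is $(2+o(1))\sigma^2s\log(K/s)$ as $s/K\to0$ [26]. That lower bound uses entries of size $O(\sigma\sqrt{\log K})$, so it holds under our norm restriction. The decoder thus matches the best estimator that knows $s$, $\sigma$ and the Gaussian law.

### C. Comparison with linear estimators and full batches

**Proposition 1.** *Let the noise be Gaussian.*

*(a) Every affine estimator has risk at least $\sigma^2K/2$ at one of the signals $\pm\sigma\sqrt K\,u_k$.*

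*(b) Let $x_0=\sigma\sqrt K\,u_1$. Fit (1) by full-batch descent with any $\alpha>0$ and any constant step in $(0,1]$. Then*

$$\mathbb E\big[\inf_t\|f_{\Theta_t}-x_0\|_2^2\ \big|\ \Omega\big]\ge\sigma^2(K-1)/8000 .$$

Part (b) allows an oracle to choose the stopping time. Using the step size of Algorithm 1 does not help either. With $W_t=I$, recursion (3) gives $w_{t,k}=(1-(1-\rho_k)^t)u_k^\top x$, whose risk is at least $\sigma^2(K-1)/4$ for all $t\ge1$. On the same signals, Cor. 1 gives $(2+o(1))\sigma^2\log K$.

## V. Graph convolutional generator

Consider a stochastic block model with $K$ equal communities and minimum expected degree $\omega(\log N)$. Assume that its normalized expected adjacency matrix has $K$ positive eigenvalues bounded away from zero. Let $U$ be the copy operator of the communities, and let $V_K$ collect the leading eigenvectors of $A$. Then $\|V_KQ-U\|_F\to0$ in probability for some orthogonal $Q$ [1, App. B].

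The next theorem therefore applies to the ideal low-pass filter $H=V_KV_K^\top$, without any clustering step. It covers both bandlimited and community-wise constant signals.

**Theorem 3.** *Fix $K,F,T,\varepsilon,\sigma$ and $c\in\mathbb R^K$. Let $N\to\infty$ with equal clusters and Gaussian noise. Suppose that $H=\tilde U\tilde U^\top$, where $\tilde U$ has orthonormal columns, and that $\|\tilde U-U\|_F\to0$ and $\|x_0-Uc\|_2\to0$.*

*Let $\tilde f_t$ be the output of Algorithm 1 for the GCG. Let $\hat x_t$ be the decoder estimate for $Uc+n$, with the same batches and with initialization obtained by applying $\tilde U^\top$ to that of the GCG. Then, for every $\vartheta>0$,*

$$\lim_{\alpha\to0}\limsup_{N\to\infty}\ \mathbb P\big(\Omega,\ \max_{1\le t\le T}\|\tilde f_t-\hat x_t\|_2>\vartheta\big)=0 .$$

In this limit, (4) consequently holds for the GCG with the loss truncated at any fixed level.

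## VI. Overlapping and multiscale upsampling

### A. Guaranteed denoising with nearly orthogonal operators

When the columns of $U$ overlap, the coordinates in (3) interact. Write $x_0=Uc+x_\perp$ with $U^\top x_\perp=0$, and let $|\cdot|$ act entrywise.

**Theorem 4.** *There are absolute constants $C_0,C$ with the following property. Let the noise be Gaussian, $N\ge2$ and $T=N^2$. Suppose that, for some $\Gamma\ge1$,*

$$\max\big\{\|Uc\|_\infty,\ \|x_\perp\|_\infty,\ \varepsilon\||U||c|\|_\infty,\ \delta\mu\|c\|_\infty\big\}\le\Gamma\sigma,\qquad \mu\sqrt{\log N}+\delta\le\frac1{C_0\Gamma}.$$

*Suppose also that no $|c_k|$ lies in $(\Gamma\sigma\sqrt{\log N},\,12\delta\|c\|_\infty]$, which is automatic if $\delta=0$. Then, with probability at least $\mathbb P(\Omega)-10/\sqrt N$,*

$$\|\hat x_T-x_0\|_2^2\le2\|x_\perp\|_2^2+C\Gamma^2\sum_k\min(c_k^2,\sigma^2\log N).\tag{7}$$

For example, take the operator $(\gamma I+(1-\gamma)A)P$ of [1] on a regular graph with equal clusters. After normalizing its columns, $\delta\le(1-\gamma^2)/\gamma^2$ and $\mu\le1/(\gamma\sqrt m)$. Suppose that the $s$ nonzero values $|c_k|/\sqrt m$ lie in $[\sigma/\Gamma,\Gamma\sigma]$ and $x_\perp=0$. For a fixed $\gamma<1$ close enough to one and $m\ge C_\Gamma\log N$, the decoder (1) then has squared error $O(\Gamma^2\sigma^2s\log N)$.

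### B. Preserving discontinuities on arbitrary graphs

Order the nodes of a connected graph by depth-first search. Build a dendrogram by halving intervals $J$ times, as evenly as possible. Let $U$ contain the constant unit vector and one Haar vector for each split. This is the zero-sum unit vector that is constant on each half and vanishes elsewhere. These columns are orthonormal.

Let $V$ be the sum of $|x_{0,i}-x_{0,j}|$ over all edges, and let $s$ be the number of nonzero terms in that sum.

**Corollary 2.** *There is an absolute constant $C_1$ with the following property. Let the noise be Gaussian, $\|x_0\|_\infty\le\Gamma\sigma$ with $\Gamma\ge1$, and $N\ge N_0(\Gamma)$. Take $\varepsilon=1/\log N$, $T=N^2$, $F\ge C_1\log^3N$, and $C_1\log^3N\le N/2^J<2C_1\log^3N$. With probability at least $1-11/\sqrt N$,*

$$\|\hat x_T-x_0\|_2^2\le C_\Gamma\min\Big\{\sigma^2(s+1)\log^3N,\ \ N^{1/3}V^{2/3}(\sigma^2\log N)^{2/3}+\sigma(V+\sigma)\log^3N\Big\}.$$

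*In contrast, on the path graph every affine estimator has risk at least $\frac12\sigma^2\lfloor\sqrt N/\pi\rfloor$ at some signal with $s\le1$, $V\le\sigma$ and $\|x_0\|_\infty=\sigma$.*

For the path and $V\asymp\sigma$, the minimax order is $\sigma^2N^{1/3}$ [27]. The decoder attains it up to logarithms, without using $V$ or $\sigma$.

## VII. Conclusion

Minibatch noise and dying ReLU units together turn a two-layer untrained decoder into a self-calibrating multiple test. This gives a stopping rule with finite-sample error control, a sharp minimax constant, and a polynomial advantage over linear denoising. The analysis needs small initialization, a step size in $(4,5]$, and nearly orthogonal upsampling. Deep networks, trained output weights, and general filters inside the ReLU remain open.

## Appendix A. Proof of (2) and Lemma 1

The count defining $\rho_k^\pm$ is $\mathrm{Bin}(F/2,1/2)$. Since $\eta\le5$, Hoeffding's inequality at deviation $\varepsilon F/40$ gives the first term of (2).

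Let $h_i^\top$ be the rows of $U$. Then $U^\top(W_t-I)U$ is a Rademacher series in the matrices $h_ih_i^\top$, with $\mathsf v:=\|\sum_i(h_ih_i^\top)^2\|_2\le5\mu^2/4$. The norm of such a series exceeds $y$ with probability at most $2Ke^{-y^2/(2\mathsf v)}$ [28]. This gives the second term.

Put $\beta_{t,k}=u_k^\top W_tu_k$. On $\Omega$, direct multiplication gives

$$1\le\rho_k^\pm\le1+\varepsilon,\qquad \beta_{t,k}\ge15/16,\qquad 1\le\rho_k^\pm\beta_{t,k}\le1+\varepsilon.\tag{8}$$

*Part (a).* We first exclude ties. Fix the signs and the live sets before time $t$, with $k$ alive at $t-1$. Then $v_{t,k}$ is a linear form in $x$. Evaluate this form at $x=u_k$. Each step multiplies $w-e_k$ by $I-\mathrm{diag}(\rho)U^\top W_rU$, whose norm is at most

$$5\varepsilon/8+(1+5\varepsilon/8)(\varepsilon/8+\delta)<1.$$

Zeroing coordinates other than $k$ cannot increase $\|w-e_k\|_2$. Hence $|v_{t,k}-1|<1$, so the form is nonzero. By Ass. 1 it vanishes with probability zero, and there are finitely many such forms.

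The network update adds $\eta b_j\mathbf 1\{\Theta_{kj}>0\}\,u_k^\top W_t(x-f_\Theta)$ to $\Theta_{kj}$. After one step, each initially active unit has value $\eta b_jg_{1,k}+O(\alpha)$. Exactly those with $\mathrm{sign}(b_j)=\varsigma_k$ remain active. By induction, step $t$ moves all of them to

$$\eta\varsigma_kv_{t,k}/(\rho_k\sqrt F)+O(\alpha).$$

As there are no ties, for small $\alpha$ they all survive or all die, according to the sign of $\varsigma_kv_{t,k}$. Inactive units never move. Summing over the $\rho_kF/\eta$ units proves (a).

*Part (b).* Fix $k$, and run (3) without killing, once for each of $\rho_k^\pm$. At $x=u_k$, each iterate is within $\varepsilon$ of one by (8). Each iterate is therefore Gaussian with standard deviation at least $\sigma/2$. With probability at least $1-13KTa/\sigma$, all $2KT$ iterates exceed $4a$ in modulus. Assume this, and take $\varsigma_k=+$ by symmetry.

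While active, unit $j$ has value $\alpha G_{kj}+b_jz_t$, where $z_t=\eta\sum_{r\le t}u_k^\top W_r(x-f_{\Theta_{r-1}})$. The initial coefficient has modulus at most $a/2$. Hence $z_1>a$, and all units with $b_j<0$ die.

The weighted sum of the remaining units is $\tilde v_t=e+pz_t$, where $p=\rho_k/\eta\le1/2$ and $0\le e\le a/2$. We have $|\tilde v_1-v_{1,k}|\le2a$, and by (8) this difference contracts while the units remain active. If $v_{t,k}>4a$, then $z_t>0$ and they all survive. If $v_{t,k}<-4a$, then $z_t<-a$ and they all die. ∎

## Appendix B. Proof of Lemma 2 and Th. 1

*Proof of Lemma 2.* Condition on the magnitudes of $n$. Let $Y_0=u^\top n$, and let $Y_r$ be the same sum with the signs of $n$ flipped on $\mathcal B_r$. The $t+1$ sign vectors are independent and uniform, so $Y_0,\dots,Y_t$ are iid. Since $u^\top W_rn=Y_0-Y_r$, the event says that $Y_0$ is their strict maximum. ∎

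We also need a deterministic estimate.

**Lemma 3.** *Fix $k$ and work on $\Omega$. Suppose that, whenever $r\le t$ and $k$ is alive at $r-1$,*

$$v_{r,k}-c_k=\theta_r(w_{r-1,k}-c_k)+\rho_k\zeta_r,\qquad|\theta_r|\le\varepsilon,\quad|\zeta_r|\le M.$$

*Then $|w_{t,k}-c_k|\le\varepsilon^t|c_k|+\kappa M$. If $k$ is dead at $t$, then $|c_k|\le\kappa M$.*

*Proof.* Up to and including the time of death,

$$|v_{r,k}-c_k|\le\varepsilon^r|c_k|+(1+\varepsilon)M/(1-\varepsilon).$$

If death occurs at $r$, then $v_{1,k}v_{r,k}\le0$. One of these two numbers is thus at distance at least $|c_k|$ from $c_k$. Hence $(1-\varepsilon)|c_k|\le(1+\varepsilon)M/(1-\varepsilon)$. ∎

*Proof of Th. 1.* Let $\xi_{t,k}=u_k^\top W_tn$ and $M_{t,k}=\max_{r\le t}|\xi_{r,k}|$. If $x_0$ equals $c_ku_k$ on $\mathcal C_k$, then

$$v_{t,k}-c_k=(1-\rho_k\beta_{t,k})(w_{t-1,k}-c_k)+\rho_k\xi_{t,k}.\tag{9}$$

Suppose $c_k=0$. On $\Omega$ the factor $1-\rho_k\beta_{r,k}$ is nonpositive. Survival at step $r$ therefore forces $0<\varsigma_kv_{r,k}\le\rho_k\varsigma_k\xi_{r,k}$. Let $\mathcal A_{t,k}$ be the event that $\xi_{1,k},\dots,\xi_{t,k}$ share a strict sign. Then

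$$|w_{t,k}|\le\kappa|\xi_{t,k}|\mathbf 1_{\mathcal A_{t,k}}\quad\text{on }\Omega.\tag{10}$$

By Lemma 2, $\mathcal A_{t,k}$ has probability at most $2/(t+1)$, even given the magnitudes of $n$. This proves (a).

For (b), condition on those magnitudes and put $\hat\sigma^2=\sum_iU_{ik}^2n_i^2$, so that $\mathbb E\hat\sigma^2=\sigma_k^2$. Hoeffding's inequality gives

$$\mathbb P(Y_r^2>y)\le2e^{-y/(2\hat\sigma^2)},\qquad \mathbb P(\xi_{t,k}^2>y)\le2e^{-y/(8\hat\sigma^2)}.$$

A union bound and integration from $2\hat\sigma^2\log(2t)$ give $\mathbb E\max_{1\le r\le t}Y_r^2\le2\hat\sigma^2\log(2et)$. Also $M_{t,k}\le|Y_0|+\max_{1\le r\le t}|Y_r|$. For the second tail, bound $\mathbb P(\xi_{t,k}^2>y,\mathcal A_{t,k})$ by $2/(t+1)$ up to $y=8\hat\sigma^2\log(t+1)$, and by the tail thereafter. Removing the conditioning yields

$$\mathbb EM_{t,k}^2\le\sigma_k^2\lambda_t^2,\qquad\mathbb E[\xi_{t,k}^2;\mathcal A_{t,k}]\le\frac{16\sigma_k^2\log(e(t+1))}{t+1}.\tag{11}$$

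Apply Lemma 3 with $M=M_{t,k}$ on $S$, and (10) outside $S$. Minkowski's inequality and (11) give (4). ∎

## Appendix C. Proof of Th. 2

The clusters evolve independently, and $\Omega=\bigcap_k\Omega_k$, where $\Omega_k$ involves only cluster $k$. Let $\tau^k$ and $R^k$ be the stopping time and final count obtained when $k$ is counted as alive forever. They are independent of cluster $k$, and (5) gives

$$1/R^k\le q(\tau^k+1)/(2K).\tag{12}$$

If $k$ is alive at $\tau$, then $\tau=\tau^k$ and $R_\tau=R^k$. Call a cluster *null* if $x_0$ vanishes on it.

*Part (a).* Condition on the other clusters. By Lemma 2, (10) and (12), a null cluster contributes at most $\mathbb E[\mathbf 1_{\mathcal A_{\tau^k,k}}/R^k]\le q/K$. Summing over null clusters gives (a).

*Bounding the null error.* Fix a null $k$ and let $\Omega_{-k}=\bigcap_{l\ne k}\Omega_l$. Suppose $R^k=r\ge2s+2$. Then at least $j=\lceil r/2\rceil$ other null clusters are alive at time $\lceil2K/(qr)\rceil-1$. For each null $l$, the probability of this together with $\Omega_l$ is at most $qr/K$. Thus

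$$\mathbb P(R^k=r,\Omega_{-k})\le\binom Kj(qr/K)^j\le(2eq)^j\le2^{-r},$$

and $\mathbb E[R^k;\Omega_{-k}]\le2s+4\le6s$. Conditioning on the other clusters and using (10)–(12), the total null error is at most

$$48\kappa^2\sigma^2sq\log(e(T+1))\le24\kappa^2\sigma^2sq\lambda_T^2.$$

*Bounding the error of surviving signal.* If $k\in S$ is alive at $\tau$, then (9) and $\tau\ge2/q-1$ give

$$|w_{\tau,k}-c_k|\le\varepsilon^{2/q-1}|c_k|+(1+\varepsilon)\sum_{r\le\tau^k}\varepsilon^{\tau^k-r}|\xi_{r,k}|.$$

Since $\mathbb E\xi_{r,k}^2=2\sigma_k^2$ and $\tau^k$ is independent of cluster $k$, the last term has second moment at most $2\kappa^2\sigma^2$.

*Bounding the error of lost signal.* If $t_*\ge T$, Lemma 3 and (11) bound this error by $\kappa^2\sigma^2s\lambda_{t_*}^2$. Otherwise, for $k\in S$ define the independent indicators $I_k=\mathbf 1\{\kappa M_{t_*,k}<|c_k|\}$. Let $\pi_k=\mathbb EI_k$ and $X=\sum_{k\in S}I_k$.

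On $\Omega$, $I_k=1$ implies that $k$ is alive at $t_*$. If such a $k$ is dead at $\tau$, then $\tau>t_*$, so $X\le R_{t_*}<qs$. In that case also $|c_k|\le\kappa M_{T,k}$. Therefore

$$c_k^2\,\mathbb P(\Omega,\ k\text{ dead at }\tau)\le c_k^2(1-\pi_k)+c_k^2\,\mathbb P(I_k=1,\ \kappa M_{T,k}\ge|c_k|)\,\mathbb P(X-I_k+1<qs).$$

Markov's inequality gives $c_k^2(1-\pi_k)\le\kappa^2\sigma^2\lambda_{t_*}^2$. Moreover,

$$c_k^2\,\mathbb P(I_k=1,\ \kappa M_{T,k}\ge|c_k|)\le2\pi_k\kappa^2\sigma^2\lambda_T^2.$$

For $\pi_k\ge1/2$ this is again Markov's inequality. For $\pi_k<1/2$ it follows from $c_k^2\le2\kappa^2\sigma^2\lambda_{t_*}^2$. Finally,

$$\sum_{k\in S}\pi_k\,\mathbb P(X-I_k+1<qs)=\mathbb E[X;X<qs]\le qs.$$

Lost signal thus costs at most $\kappa^2\sigma^2s(\lambda_{t_*}^2+2q\lambda_T^2)$. Combining the three bounds with Minkowski's inequality gives (6). ∎

## Appendix D. Proof of Prop. 1

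(a) The uniform prior on the $2K$ signals has mean zero and covariance $\sigma^2UU^\top$. The best affine estimator for this prior has average risk $\sigma^2K/2$.

(b) Let $\eta'\le1$ be the step, $y=U^\top x$, and $\bar w_t=\mathrm{ReLU}(\Theta_t)b$. On $\Omega$, each row starts with at least $F/8$ active units of each sign.

In one step, an active unit with the sign of $y_k-\bar w_{t,k}$ removes a fraction $\eta'/F$ of this residual. Any other unit removes a fraction between $0$ and $\eta'/F$. The residual thus keeps its sign, and units of the first kind stay active. It follows that

$$\bar w_{t,k}=(1-p_{t,k})y_k+p_{t,k}\bar w_{0,k},\qquad(1-\eta')^t\le p_{t,k}\le(1-\eta'/8)^t.$$

The event $\{\bar w_{0,1}\le0,\ y_1\le\sigma\sqrt K\}$ has conditional probability at least $1/4$. On it, the squared error is at least $\sigma^2K/4$ whenever $\eta't\le1/2$.

If $\eta't>1/2$, each $k\ge2$ with $|y_k|\ge\sigma$ and $y_k\bar w_{0,k}\ge0$ has $|\bar w_{t,k}|\ge(1-e^{-1/16})\sigma\ge\sigma/17$. Each $k$ qualifies with probability at least $0.15$, independently of the first event. The expected infimum is therefore at least $0.15\,\sigma^2(K-1)/(4\cdot17^2)$. ∎

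## Appendix E. Proof of Th. 3

In the variable $\tilde\Theta=\tilde U^\top\Theta$, SGD on the GCG is SGD on $\mathrm{ReLU}(\tilde U\tilde\Theta)b$, again with iid Gaussian initialization. Lemma 1(b) is uniform in $N$. It therefore suffices to fix $\alpha$ and compare $\tilde\Theta_t$ with the decoder weights $\Theta_t$.

*Margins.* In each cluster, $\beta_{t,k}\to1$ in probability, and $(\xi_{t,k})_{t\le T}$ converges in law to $\mathcal N(0,\sigma^2(I+\mathbf 1\mathbf 1^\top))$. In the limiting recursion, every update of an active unit has a density given the past. So almost surely no weight is zero, and the recursion is continuous at such points. Hence $\|\Theta_t\|_F$ and $1/\min_{k,j}|\Theta_{t,kj}|$ are bounded in probability.

*Induction.* Assume $\tilde\Theta_{t-1}-\Theta_{t-1}=o_P(1)$. Since ReLU is Lipschitz, the outputs $\tilde f,f$ at time $t-1$ satisfy $\|\tilde f-f\|_2=o_P(1)$.

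Let $\Delta=\tilde U-U$ have rows $\Delta_i^\top$. Put $\nu=\|\Delta\|_F$ and $\mathcal J=\{i:\|\Delta_i\|_2^2>\nu/m\}$. Then $|\mathcal J|\le\nu m$, so the restrictions of $U$ and $\tilde U$ to the rows in $\mathcal J$ have Frobenius norm $o(1)$.

Let $D_j$ and $\tilde D_j$ be the diagonal activation patterns of channel $j$ in the two networks. For $i\in\mathcal C_k\setminus\mathcal J$, we have $\sqrt m(\tilde U\tilde\Theta_{t-1})_{ij}=\Theta_{t-1,kj}+o_P(1)$, uniformly in $i$. With probability tending to one, the patterns thus agree outside $\mathcal J$. Hence $E_j=\tilde D_j\tilde U-D_jU$ has Frobenius norm $o_P(1)$.

Up to the factor $\eta b_j$, the two updates of channel $j$ differ by

$$E_j^\top W_tn+E_j^\top W_t(x_0-\tilde f)+U^\top D_jW_t(x_0-Uc+f-\tilde f).$$

The last two terms are $o_P(1)$. Let $\tilde h_i^\top$ be the rows of $\tilde U$. Because $D_j$ is constant on clusters, the norm of the first term is at most

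$$\sum_k\Big\|\sum_{i\in\mathcal C_k\setminus\mathcal J}\Delta_i(W_tn)_i\Big\|_2+\sum_k\Big|\sum_{i\in\mathcal C_k\cap\mathcal J}\frac{(W_tn)_i}{\sqrt m}\Big|+\sup_\theta\Big\|\sum_{i\in\mathcal J}\mathbf 1\{\tilde h_i^\top\theta>0\}\tilde h_i(W_tn)_i\Big\|_2 .$$

The first two sums vanish in mean square. Homogeneous halfspaces have VC dimension at most $K$. The VC covering bound and Dudley's inequality [29, Th. 2.6.4 and Cor. 2.2.8] therefore bound the expected supremum by $C_K\sigma(\sum_{i\in\mathcal J}\|\tilde h_i\|_2^2)^{1/2}=o(1)$. This closes the induction, and $T$ is fixed. ∎

## Appendix F. Proof of Th. 4

Put $\ell=\log N$, $B=\Gamma\sigma$, $Z=33B\sqrt\ell$, $d_t=w_t-c$, and $r_k=\|u_k\odot x_\perp\|_2\le B$. We have $K\le N$ and $\|c\|_\infty\le2\sqrt NB$. Since $\mu\ge N^{-1/2}$, taking $C_0$ large also makes $N$ large. From (3),

$$v_{t,k}-c_k=(1-\rho_k)d_{t-1,k}+\rho_k(\zeta_{t,k}-\chi_{t,k}),\tag{13}$$

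where

$$\zeta_t=U^\top W_tn+U^\top(W_t-I)(x_\perp-Ud_{t-1}),\qquad \chi_t=(U^\top U-I)d_{t-1}.$$

The batch $W_t$ is independent of $(n,d_{t-1})$. Gaussian and Hoeffding bounds show that, with probability at least $1-6N^{-3/2}$, for all $k$ and $t$,

$$|u_k^\top W_tn|\le6\sigma\sqrt\ell,\quad|u_k^\top(W_t-I)x_\perp|\le3\sqrt\ell\,r_k,\quad|u_k^\top(W_t-I)Ud_{t-1}|\le3\sqrt\ell\,\|Ud_{t-1}\|_\infty.\tag{14}$$

Work on this event and on $\Omega$.

*Bounding the trajectory.* We claim that

$$\|Ud_t\|_\infty\le8B,\qquad\|d_t\|_\infty\le(7/8)^t\|c\|_\infty+24Z.\tag{15}$$

This holds at $t=0$. Suppose that it holds before $t$. Then, for $r\le t$, we have $|\zeta_{r,k}|\le Z$ and $|\chi_{r,k}|\le\delta\|c\|_\infty+Z$. Lemma 3 gives

$$|d_{t,k}|\le\varepsilon^t|c_k|+12Z+6\delta\|c\|_\infty.$$

Hence $\|Ud_t\|_\infty\le7B+12\mu Z\le8B$.

If $k$ is alive, (13) gives $|d_{t,k}|\le\frac78\|d_{t-1}\|_\infty+\frac32Z$. If $k$ is dead, Lemma 3 gives $|c_k|\le\max(24Z,12\delta\|c\|_\infty)$, and the hypothesis on the $|c_k|$ forces $|c_k|\le24Z$. This proves (15).

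For $t\ge T/2-1$, it follows that $\|d_t\|_\infty\le25Z$. For $t>T/2$, the sum of $|\chi_{t,k}|$ and the last term in (14) is then at most

$$25Z(\delta+3\mu\sqrt\ell)\le\sigma\sqrt\ell/30.$$

*Removing small coefficients.* Call $k$ *negligible* if $|c_k|\le\sigma\sqrt\ell/30$ and $r_k\le\sigma/90$. Rewrite (13) as

$$v_{t,k}=(1-\rho_k)w_{t-1,k}+\rho_k(c_k+\zeta_{t,k}-\chi_{t,k}).$$

Since $\rho_k\ge1$, a negligible coordinate that is alive at $T$ satisfies $\varsigma_ku_k^\top W_tn>-\sigma\sqrt\ell/10$ for all $t>T/2$. Put $h=\sigma\sqrt\ell/8$. By (8), for one sign $\varsigma$,

$$\varsigma u_k^\top W_t(n+\varsigma hu_k)>0\qquad\text{for all }T/2<t\le T.$$

For fixed $\varsigma$ and $h=0$, this event has probability at most $2/T$ by Lemma 2. The likelihood ratio of the Gaussian shift has $L^8$ norm $e^{7h^2/(2\sigma^2)}=N^{7/128}$. Hölder's inequality bounds the shifted probability by

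$$(2/T)^{7/8}N^{7/128}\le2N^{-3/2}.$$

Outside an event of probability $4/\sqrt N$, all negligible coordinates are therefore dead.

*Summing the errors.* A negligible coordinate contributes $c_k^2$ to $\|d_T\|_2^2$, and any other contributes at most $(25Z)^2$. Since $\sum_kr_k^2\le\mu^2\|x_\perp\|_2^2$, the number of other coordinates is at most

$$\frac{900}{\sigma^2\ell}\sum_k\min(c_k^2,\sigma^2\ell)+\frac{8100\mu^2}{\sigma^2}\|x_\perp\|_2^2 .$$

Finally, $\mu Z/\sigma\le33/C_0$ and $\|\hat x_T-x_0\|_2^2\le\|x_\perp\|_2^2+\frac54\|d_T\|_2^2$. For large $C_0$ this gives (7). ∎

## Appendix G. Proof of Cor. 2

Let $m=\lfloor N/2^J\rfloor$. The Haar vector of an interval $I$ has entries of modulus at most $\sqrt{2/|I|}$. Summing over levels gives $\mu\le5/\sqrt m$. For large $C_1$, (2) then gives $\mathbb P(\Omega^c)\le1/\sqrt N$.

The vector $Uc$ consists of the averages of $x_0$ on the leaves. The coefficient of $I$ satisfies $|c_I|\le\sqrt{|I|}\,\Gamma\sigma$, so

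$$\varepsilon\||U||c|\|_\infty\le\varepsilon\sqrt2(J+1)\Gamma\sigma\le3\Gamma\sigma.$$

Thus Th. 4 applies with $3\Gamma$ and $\delta=0$.

Depth-first search crosses each tree edge at most twice. The ordered signal therefore has variation at most $2V$ and at most $2s$ jumps. Consequently,

$$\|x_\perp\|_2^2\le(m+1)\min(4\Gamma\sigma V,\ 8\Gamma^2\sigma^2s),$$

and at most $1+2sJ$ coefficients are nonzero. This gives the first bound.

For the second, put $\lambda=\sigma\sqrt{\log N}$. Each $|c_I|$ is at most $\sqrt{|I|}$ times the variation inside $I$. Level $j$ thus contributes at most

$$\min\big(2^j\lambda^2,\ 2V\lambda\sqrt{2N/2^j}\big)$$

to the sum in (7). Summing the two geometric sequences from their crossing point gives $O(N^{1/3}V^{2/3}\lambda^{4/3})$. The constant column adds at most $\lambda^2$.

For the lower bound, draw $x_{0,i}=\pm\sigma\mathbf 1\{i\ge j\}$ with a uniform sign and a uniform $j$. The covariance matrix has entries $\sigma^2\min(i,i')/N$ and eigenvalues

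$$\frac{\sigma^2}{4N\sin^2\!\big((2r-1)\pi/(4N+2)\big)}\ge\frac{\sigma^2N}{\pi^2r^2},\qquad r=1,\dots,N.$$

At least $\lfloor\sqrt N/\pi\rfloor$ of them are at least $\sigma^2$. Each of these contributes at least $\sigma^2/2$ to the average risk of the best affine estimator. ∎
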